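# Exact Performance Difference Bounds for Generalized Advantage Estimation in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy updates rely on bounds between the true change in return and a surrogate computed from an imperfect critic. Yang et al. (2022a) proposed a family of such bounds for the generalized advantage estimator (GAE), indexed by the critic, the parameter $\lambda$ and a Hölder pair $(p,q)$. We show that their inequality fails for every $\lambda>0$, and we replace it by bounds whose critic term is optimal.

**(i)** For every $\gamma$, $\lambda$ and $(p,q)$, we determine the exact constant with which the critic error enters.

**(ii)** For root-mean-square critic error, the constant is $(1-\lambda)\sqrt{\gamma/(1-\gamma\lambda^2)}\le\sqrt{(1-\lambda)/(1+\lambda)}$. No mixing assumption is needed. The constant in existing analyses tends to $1$ as $\gamma\to1$ and multiplies the maximum critic error.

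**(iii)** With an explicit $\lambda$, an importance-weighted GAE surrogate is minimax optimal, up to a universal factor, among all estimators of the performance difference in a trust region.

## 1 Introduction

Safe reinforcement learning (RL) requires an agent to improve its return while keeping a cost below a limit. A candidate policy must be judged before it is executed, so algorithms such as CPO (Achiam et al., 2017) and CUP (Yang et al., 2022a,b) use surrogates evaluated on data from the current policy. In practice these surrogates are built with GAE (Schulman et al., 2016) from a learned critic.

Such a surrogate has two errors. The change of state distribution contributes an error of second order in the policy step. The critic contributes an error of first order, which therefore decides whether a small update can be certified.

Theorem 1 of Yang et al. (2022a) was meant to describe how $\lambda$ reduces the error for an arbitrary critic, but it does not hold as stated (Remark 3). The best valid bounds we know of without mixing assumptions multiply the maximum critic error by

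$$\tilde\gamma=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}$$

or by its finite-horizon analogue (Su et al., 2026; Ren et al., 2026). For fixed $\lambda<1$, this factor tends to $1$ as $\gamma\to1$. These bounds therefore show no benefit of GAE at long horizons.

### 1.1 Our Main Work

In Section 3, Theorem 1 gives two-sided performance difference bounds for every critic, every $\lambda$ and every Hölder pair, and proves that their constant cannot be lowered. The case $p=1$ recovers $\tilde\gamma$. For every $p>1$, the constant is bounded by a multiple of a positive power of $1-\lambda$, uniformly in the horizon and in the size of the MDP.

For example, at $\gamma=0.99$ and $\lambda=0.95$, the leading term of the KL penalty falls from $0.83$ times the maximum critic error to $0.15$ times its on-policy standard deviation.

In Section 4, we use the bounds in a conservative update and then study the sampled surrogate. Theorem 2 determines the minimax error of estimating the performance difference with a given critic. In its setting, no other estimator, linear or not, improves on the weighted GAE surrogate by more than a universal factor.

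## 2 Preliminaries

We consider a Markov decision process (MDP) with finite state and action sets, initial distribution $\rho_0$ and discount $\gamma\in(0,1)$. The pair $(r_{t+1},s_{t+1})$ is drawn from a law that depends on $(s_t,a_t)$, and rewards have finite variance.

A stationary policy $\pi$ has value functions $V_\pi,Q_\pi$, advantage $A_\pi=Q_\pi-V_\pi$ and return $J(\pi)=\mathbb E_{s\sim\rho_0}V_\pi(s)$. Its state distribution is $d_\pi(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t=s)$.

Throughout, $\mu$ is the current policy and $\pi$ is a candidate with $\pi(a|s)=0$ whenever $\mu(a|s)=0$. Expectations are over trajectories of $\mu$ unless indicated otherwise.

### 2.1 TD Errors and GAE

For a critic $\varphi:\mathcal S\to\mathbb R$ and $\lambda\in[0,1]$, the temporal difference (TD) error and GAE are

$$\delta_t=r_{t+1}+\gamma\varphi(s_{t+1})-\varphi(s_t),\qquad \hat A_t=\sum_{\ell\ge0}(\gamma\lambda)^\ell\delta_{t+\ell},$$

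with $0^0=1$. We write $A^\lambda(s,a)=\mathbb E[\hat A_0\mid s_0=s,a_0=a]$.

### 2.2 Safe Reinforcement Learning

Given a cost $c$ and a limit $b$, the problem is to maximize $J(\pi)$ subject to $J^c(\pi)\le b$. A superscript $c$ means that the cost and a cost critic replace the reward and $\varphi$. Our bounds are two-sided, so they apply to both $J$ and $J^c$.

## 3 Exact Policy Performance Difference Bounds

We start from the identity of Kakade and Langford (2002). With $\bar A(s)=\sum_a\pi(a|s)A_\mu(s,a)$,

$$J(\pi)-J(\mu)=\frac{\langle d_\pi,\bar A\rangle}{1-\gamma}=\frac{\langle d_\mu,\bar A\rangle}{1-\gamma}+R,\qquad R:=\frac{\langle d_\pi-d_\mu,\bar A\rangle}{1-\gamma}.\tag{1}$$

Let $D_{\rm TV}[s]$ be the total variation distance between $\pi(\cdot|s)$ and $\mu(\cdot|s)$. Achiam et al. (2017, Lemma 3) prove that $\|d_\pi-d_\mu\|_{\ell^1}\le\frac{2\gamma}{1-\gamma}\mathbb E_{s\sim d_\mu}D_{\rm TV}[s]$. Hence

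$$|R|\le\frac{4\gamma\max|A_\mu|}{(1-\gamma)^2}\,\max_sD_{\rm TV}[s]\;\mathbb E_{s\sim d_\mu}D_{\rm TV}[s].\tag{2}$$

The remainder $R$ is of second order and depends on neither $\varphi$ nor $\lambda$. We do not sharpen (2). Our first bound accepts any estimate of $R$, and our second bound has no remainder.

### 3.1 Some Additional Notations

Define the centered ratios and their weighted version by

$$\xi_t=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}-1,\qquad W_t=\prod_{j=0}^t(1+\xi_j),\qquad\tilde\xi_t=W_{t-1}\xi_t=W_t-W_{t-1},$$

where $W_{-1}=1$. The usual and the weighted GAE surrogates are

$$L_\lambda(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E[\xi_t\hat A_t],\qquad\tilde L_\lambda(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E[\tilde\xi_t\hat A_t].$$

Both use only trajectories of $\mu$.

Let $T$ be independent of the trajectory, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$, so that $s_T\sim d_\mu$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Then $\|\xi_T\|_1=2\,\mathbb E_{s\sim d_\mu}D_{\rm TV}[s]$, and $\|\xi_T\|_2^2$ is the average $\chi^2$-divergence between the policies. The critic error and its on-policy size are

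$$e=\varphi-V_\mu,\qquad\epsilon_q=\min_{z\in\mathbb R}\|e(s_T)-z\|_q.$$

Finally, for $p\in[1,\infty)$ and $\beta\in[0,1)$, let

$$C_p(\beta)=\sup\left\{\frac{\|X\|_p}{\|X-\mathbb EX\|_p}\;:\;0<\|X\|_p<\infty,\ \ |\mathbb EX|\le\beta\|X\|_p\right\}.\tag{3}$$

The supremum is over a single real random variable and involves no MDP. Taking $\mathbb EX=0$ gives $C_p(\beta)\ge1$, and the triangle inequality gives $C_p(\beta)\le1/(1-\beta)$.

### 3.2 Main Results

**Theorem 1 (Exact Generalized Policy Performance Difference).** *Let $\lambda\in[0,1]$, $p\in[1,\infty)$ and $\frac1p+\frac1q=1$. Put*

$$\kappa_p=\gamma^{1/p}(1-\lambda)\,C_p\big(\lambda\gamma^{1/p}\big).$$

*For every critic $\varphi$ and all policies $\mu,\pi$ as above,*

$$\big|J(\pi)-J(\mu)-L_\lambda(\pi)\big|\le\frac{\kappa_p}{1-\gamma}\,\|\xi_T\|_p\,\epsilon_q+|R|,\tag{4}$$

*and, whenever $\|\tilde\xi_T\|_p<\infty$,*

$$\big|J(\pi)-J(\mu)-\tilde L_\lambda(\pi)\big|\le\frac{\kappa_p}{1-\gamma}\,\|\tilde\xi_T\|_p\,\epsilon_q.\tag{5}$$

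*For each $(\gamma,\lambda,p)$, both inequalities become false if $\kappa_p$ is replaced by a smaller number, even on instances with $R=0$.*

*Proof.* See Appendix A. ∎

The next proposition gives the size of the constant.

**Proposition 1.** *We have*

$$\kappa_1=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}=\tilde\gamma,\qquad\kappa_2=\frac{\sqrt\gamma\,(1-\lambda)}{\sqrt{1-\gamma\lambda^2}}.$$

*More generally,*

$$1\le(1-\beta^p)^{1/p}\,C_p(\beta)\le2^{2/p-1}\qquad(1\le p\le2),$$

$$1\le(1-\beta^2)^{1/2}\,C_p(\beta)\le\sqrt{p-1}\qquad(p\ge2).$$

*Hence, for $\lambda<1$, $\sup_\gamma\kappa_p$ equals $(1-\lambda)^{\min\{1/q,\,1/2\}}$ up to factors depending only on $p$.*

Propositions 1–3 are proved in Appendix B. For $p=2$, three states suffice for equality in (4).

**Example 1.** Let $\lambda<1$ and $0<\eta\le\frac12$. The states are $0,\pm1$ and the actions are $\pm1$, with $s_0=0$ and $s_{t+1}=a_t$. Let

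$$\mu(a|s)=\tfrac12(1+\lambda as),\qquad\pi(a|s)=\mu(a|s)\big(1+\eta(a-\lambda s)\big).$$

Then $\mathbb E[a_t\mid s_t]=\lambda s_t$ and $\|\xi_T\|_2^2=\eta^2(1-\gamma\lambda^2)$. Take zero rewards and $\varphi(s)=s$, so that $R=0$ and $\epsilon_2=\sqrt\gamma$. The trace in Lemma 1 of Appendix A is $Z_t=\eta a_t$. By that lemma, both sides of (4) equal $\eta\gamma(1-\lambda)/(1-\gamma)$.

**Remark 1 (Comparison with contraction bounds).** The usual argument bounds each bootstrap term of GAE separately. In $L^q(d_\mu)$, this amounts to replacing $C_p(\beta)$ by $1/(1-\beta)$, and the resulting constant tends to $1$ as $\gamma\to1$ for fixed $\lambda<1$. By Proposition 1, that argument is exact for $p=1$ and loses an unbounded factor for every $p>1$. At $\gamma=0.99$, $\lambda=0.95$ and $p=2$, it gives $0.91$, whereas $\kappa_2\approx0.15$.

The quality of the critic can also be measured by its expected TD error $\bar\delta(s)=\mathbb E[\delta_0\mid s_0=s]$.

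**Proposition 2 (TD error form).** *For $p=2$, both (4) and (5) hold with $\kappa_2\epsilon_2$ replaced by $\kappa_{\rm TD}\sqrt{\operatorname{Var}\bar\delta(s_T)}$, where*

$$\kappa_{\rm TD}^2=\frac{\gamma(1-\lambda)^2(1+\gamma\lambda)}{(1-\gamma)(1-\gamma\lambda)(1-\gamma\lambda^2)}\le\frac{\gamma}{1-\gamma}.$$

*This constant is also the smallest possible.*

**Remark 2 (Comparison with Achiam et al., 2017).** Their Theorem 1 covers an arbitrary critic at $\lambda=0$. Its radius is $\gamma(1-\gamma)^{-2}\|\xi_T\|_1$ times the maximum absolute expected TD error under $\pi$. In Proposition 2 the step is measured by $\|\xi_T\|_2$. The first-order term then has horizon factor at most $(1-\gamma)^{-3/2}$, uses an on-policy standard deviation, and decreases to zero as $\lambda\to1$.

**Remark 3 (Comparison with Yang et al., 2022a,b).** Let $\mathbf P_\pi$ be the state transition matrix of $\pi$. Let $d^\lambda_\pi$ be the $\tilde\gamma$-discounted state distribution of the kernel $(1-\gamma\lambda)\sum_t(\gamma\lambda)^t\mathbf P_\pi^{t+1}$, and let $\boldsymbol\delta_{\pi,t}(s)=\mathbb E_\pi[\delta_t\mid s_0=s]$. Theorem 1 of both papers asserts that

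$$\Big|J(\pi)-J(\mu)-\frac1{1-\tilde\gamma}\sum_t(\gamma\lambda)^t\,\mathbb E_{s\sim d_\mu^\lambda}\mathbb E[\xi_t\delta_t\mid s_0=s]\Big|\le\frac{\|d^\lambda_\pi-d^\lambda_\mu\|_{\ell^p}}{1-\tilde\gamma}\sum_t(\gamma\lambda)^t\|\boldsymbol\delta_{\pi,t}\|_{\ell^q}.$$

This fails for every $\gamma$, every $(p,q)$ and every $\lambda>0$. Take states and actions $\pm1$, with $s_{t+1}=a_t$, $r_{t+1}=s_t$ and $\varphi=0$. Let $\rho_0$ and $\mu$ be uniform, and let $\pi(a|s)=(1+\eta a)/2$ with $0<\eta<1$.

Since $\mathbb E[\xi_t\delta_t\mid s_0]=0$, the left side is $\gamma\eta/(1-\gamma)$. On the right, $\|d^\lambda_\pi-d^\lambda_\mu\|_{\ell^p}=2^{-1/q}\tilde\gamma\eta$ and $\|\boldsymbol\delta_{\pi,t}\|_{\ell^q}\le2^{1/q}$. So the right side is at most

$$\frac{1-\lambda}{1-\gamma\lambda}\cdot\frac{\gamma\eta}{1-\gamma}<\frac{\gamma\eta}{1-\gamma}.$$

The gap in the proof of Yang et al. (2022a) is the importance sampling step, which reweights $a_t$ but not the law of $s_t$.

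Policy optimization usually controls $\overline{\rm KL}=\mathbb E_{s\sim d_\mu}{\rm KL}(\mu(\cdot|s)\,\|\,\pi(\cdot|s))$. The gain carries over to this divergence.

**Proposition 3 (KL form).** *If $\overline{\rm KL}<\infty$, then*

$$\big|J(\pi)-J(\mu)-L_\lambda(\pi)\big|\le\frac{\kappa_2\epsilon_2\sqrt{2\,\overline{\rm KL}}+2\kappa_1\epsilon_\infty\,\overline{\rm KL}}{1-\gamma}+|R|.$$

*The constant $\kappa_2$ in the leading term cannot be lowered.*

For comparison, the contraction bound and Pinsker's inequality give the numerator $\kappa_1\epsilon_\infty\sqrt{2\,\overline{\rm KL}}$.

## 4 Conservative Updates with an Imperfect Critic

### 4.1 Methodology

We use the two-step scheme of PCPO (Yang et al., 2020) and CUP. At iteration $k$, let $\mu=\pi_k$, and suppose that bounds $\epsilon\ge\epsilon_2$ and $\alpha\ge\max|A_\mu|$ are known. Set

$$\mathcal E(\pi)=\frac{\kappa_2\epsilon}{1-\gamma}\|\xi_T\|_2+\frac{4\gamma\alpha}{(1-\gamma)^2}\max_sD_{\rm TV}[s]\;\mathbb E_{s\sim d_\mu}D_{\rm TV}[s],$$

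and define $\mathcal E^c$ in the same way. Both steps range over all candidates allowed in Section 2.

**Step 1: Performance Improvement.** Let $\pi_{k+1/2}$ maximize $L_\lambda-\mathcal E$.

**Step 2: Projection.** Let $\pi_{k+1}$ be a Euclidean nearest point to $\pi_{k+1/2}$ in

$$\Gamma_k=\big\{\pi:\ L_\lambda(\pi)\ge\mathcal E(\pi),\quad J^c(\pi_k)+L^c_\lambda(\pi)+\mathcal E^c(\pi)\le b\big\}.$$

**Corollary 1.** *If $J^c(\pi_k)\le b$, then $\Gamma_k$ is nonempty, $J(\pi_{k+1})\ge J(\pi_k)$ and $J^c(\pi_{k+1})\le b$. The maximum in Step 1 is strictly positive whenever $\|A_\mu(s_T,a_T)\|_2>2\kappa_2\epsilon$.*

*Proof.* The compact set $\Gamma_k$ contains $\pi_k$, and the two inequalities follow from (2) and (4). For the last claim, put $u=\|A_\mu(s_T,a_T)\|_2$ and take $\pi=\mu\,(1+\eta A_\mu/u)$ with small $\eta>0$. By (1), (2) and (4),

$$(1-\gamma)\big(L_\lambda(\pi)-\mathcal E(\pi)\big)\ge\eta(u-2\kappa_2\epsilon)-O(\eta^2).\qquad∎$$

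### 4.2 Sample-Based Implementation

Corollary 1 assumes exact expectations. With finite data, a larger $\lambda$ lowers the bias but admits more noise. We now find the best balance.

The data are $N$ independent episodes of $\mu$. Each records the transitions $t=0,\dots,T$ for its own independent copy of $T$, so the expected total number of transitions is $n=N/(1-\gamma)$. Let $\hat L_\lambda$ be the average over episodes of

$$G=\sum_{t=0}^TZ_t\delta_t,\qquad Z_t=\lambda Z_{t-1}+\tilde\xi_t,\quad Z_{-1}=0.$$

Since $\mathbb P(T\ge t)=\gamma^t$, we have $\mathbb EG=\tilde L_\lambda(\pi)$.

For positive $\chi,\epsilon,\sigma,B$, let $\mathcal P$ be the class of instances (a finite MDP with discount $\gamma$, together with $\mu,\pi,\varphi$) such that

$$\|\tilde\xi_T\|_2\le\chi,\qquad\epsilon_2\le\epsilon,\qquad\operatorname{Var}(\delta_t\mid s_t,a_t)\le\sigma^2,\qquad\max_{s,a}|Q_\mu(s,a)-\varphi(s)|\le B.$$

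The increments of the martingale $W_t$ are orthogonal, so

$$\|\tilde\xi_T\|_2^2=(1-\gamma)\,(\mathbb EW_T^2-1).\tag{6}$$

Thus the first condition is a trust region on the $\chi^2$-divergence between the episode laws.

An estimator $\hat D$ may be any function of the data, of $\mu,\pi,\varphi$ and of the class parameters. Its normalized risk is

$$\mathcal R(\hat D)=(1-\gamma)\sup_{\mathcal P}\big\|\hat D-(J(\pi)-J(\mu))\big\|_2.$$

**Theorem 2 (Minimax Optimality).** *For every $\lambda\in[0,1]$,*

$$\mathcal R(\hat L_\lambda)\le\chi\Big(\sqrt{F(\lambda)}+\frac{6B}{\sqrt N}\Big),\qquad F(\lambda)=\frac{\gamma(1-\lambda)^2\epsilon^2+\sigma^2/n}{1-\gamma\lambda^2}.\tag{7}$$

*Let $\lambda_\star$ be the unique root in $(0,1)$ of*

$$(1-\lambda)(1-\gamma\lambda)\,\epsilon^2=\lambda\sigma^2/n,\tag{8}$$

*and let $F_\star=F(\lambda_\star)$. If $\chi^2\le(1-\gamma)/4$ and $B\ge\epsilon+\sigma/\sqrt n$, then every estimator satisfies*

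$$\mathcal R(\hat D)\ge\chi\max\Big\{\frac12\sqrt{F_\star},\ \frac{2B}{5\sqrt N}\Big\}.\tag{9}$$

*In particular, $\hat L_{\lambda_\star}$ is then minimax optimal within a factor $17$. Moreover,*

$$F_\star\le\min\Big\{\frac{\sigma^2}N,\ \frac{\sigma^2}n+\frac{\sigma\epsilon}{\sqrt n}\Big\}\le3F_\star.\tag{10}$$

*Proof.* See Appendix C. ∎

**Remark 4.** An intermediate $\lambda$ can change the order of $F$. If $\epsilon^2=\sigma^2/N$, then $F(0)=F(1)=\sigma^2/N$, whereas $F_\star\le2\sqrt{1-\gamma}\,\sigma^2/N$.

## 5 Related Work

**Trust region bounds.** Kakade and Langford (2002) and Schulman et al. (2015) control the error of the surrogate with exact advantages, which is $R$. Li et al. (2025) improve its horizon dependence for sequence generation. Achiam et al. (2017) allow an arbitrary critic at $\lambda=0$. The formulation with both $\lambda$ and a Hölder pair is due to Yang et al. (2022a).

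**Bias of GAE.** The factor $\tilde\gamma$ is the classical contraction modulus of TD($\lambda$) (Tsitsiklis and Van Roy, 1997). Hu et al. (2026) bound the bias of GAE by $(1+\tilde\gamma)\max|e|$. Su et al. (2026) cancel the state-only term and obtain the finite-horizon form of $\tilde\gamma$. Ren et al. (2026) use its undiscounted form in a policy improvement bound. These results correspond to $p=1$, whose upper bound we do not claim as new.

Biases that vanish linearly as the trace parameter tends to one are known for average-reward problems, with constants that depend on mixing (Baxter and Bartlett, 2001; Konda and Tsitsiklis, 2003). Daley et al. (2024) show, under a model of TD error covariances, that averaging $n$-step returns lowers variance at a fixed contraction modulus. Our gain concerns the worst-case bias.

**Estimation and proof techniques.** The sampled surrogate is related to the doubly robust and blended estimators of Jiang and Li (2016) and Thomas and Brunskill (2016). Eligibility traces on the actor appear in Kimura and Kobayashi (1998). The square-root saving from martingale orthogonality resembles the total variance argument of Azar et al. (2013).

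Proposition 1 uses the method of von Bahr and Esseen (1965) and an inequality of Rio (2009). The lower bound (9) uses Le Cam's two-point method, guided by the hardest one-dimensional subproblem principle of Donoho and Liu (1991).

## 6 Conclusion

We determined the exact constant with which critic error enters the GAE performance difference bound, for all $\gamma$, $\lambda$ and $(p,q)$. Its mean-square case leads to an explicit $\lambda$ for which the weighted surrogate is minimax optimal up to a universal factor. Both the safe update and this choice of $\lambda$ need an upper bound on the critic error. We have not studied how to obtain one from data.

## References

- Achiam, J., Held, D., Tamar, A., and Abbeel, P. (2017). Constrained policy optimization. *ICML*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
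- Baxter, J. and Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *JAIR*, 15.
- Daley, B., White, M., and Machado, M. C. (2024). Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, 19.
- Hu, T., Fu, Q., Chen, Y., Liu, Z., and Ding, B. (2026). SeeUPO: Sequence-level agentic-RL with convergence guarantees. arXiv:2602.06554.
- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kimura, H. and Kobayashi, S. (1998). An analysis of actor/critic algorithms using eligibility traces. *ICML*.
- Konda, V. R. and Tsitsiklis, J. N. (2003). On actor-critic algorithms. *SIAM Journal on Control and Optimization*, 42.
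- Li, Y., Liu, J., Xu, J., et al. (2025). Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075.
- Ren, T., Yang, H., Deng, J., et al. (2026). Multiscale policy optimization for long-horizon LLM agents. arXiv:2610.35013.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22.
- Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P. (2015). Trust region policy optimization. *ICML*.
- Schulman, J., Moritz, P., Levine, S., Jordan, M., and Abbeel, P. (2016). High-dimensional continuous control using generalized advantage estimation. *ICLR*.
- Su, J., Liu, M., Zhang, Y., and Wu, C. (2026). A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.
- Thomas, P. and Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
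- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.
- Yang, L., Ji, J., Dai, J., et al. (2022a). CUP: A conservative update policy algorithm for safe reinforcement learning. arXiv:2202.07565.
- Yang, L., Ji, J., Dai, J., et al. (2022b). Constrained update projection approach to safe policy optimization. *NeurIPS*. arXiv:2209.07089.
- Yang, T.-Y., Rosca, J., Narasimhan, K., and Ramadge, P. J. (2020). Projection-based constrained policy optimization. *ICLR*.

## Appendix A: Proof of Theorem 1

Let $\mathcal G_t$ be the $\sigma$-field of the history up to and including $s_t$, and let $\mathcal F_t=\sigma(\mathcal G_t,a_t)$. Call a sequence $\zeta$ *admissible* if $\zeta_t$ is $\mathcal F_t$-measurable, $\mathbb E[\zeta_t\mid\mathcal G_t]=0$ and $\sup_t\mathbb E|\zeta_t|<\infty$. Both $\xi$ and $\tilde\xi$ are admissible. Define

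$$\operatorname{Bias}(\zeta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[\zeta_t\big(\hat A_t-A_\mu(s_t,a_t)\big)\big].$$

We have $\mathbb E[\xi_tA_\mu(s_t,a_t)\mid\mathcal G_t]=\bar A(s_t)$, and $W_{t-1}$ is the likelihood ratio of $\pi$ to $\mu$ on $\mathcal G_t$. Therefore (1) gives

$$L_\lambda(\pi)=J(\pi)-J(\mu)-R+\frac{\operatorname{Bias}(\xi)}{1-\gamma},\qquad\tilde L_\lambda(\pi)=J(\pi)-J(\mu)+\frac{\operatorname{Bias}(\tilde\xi)}{1-\gamma}.\tag{11}$$

If a process $U$ is independent of $T$ and vanishes at negative times, then $\mathbb P(T=t+\ell)=\gamma^\ell\,\mathbb P(T=t)$ gives

$$\|U_{T-\ell}\|_p=\gamma^{\ell/p}\|U_T\|_p.\tag{12}$$

We extend admissible sequences by zero to negative times.

### A.1 Two Lemmas

**Lemma 1.** *Let $\zeta$ be admissible, and let $Z_t=\lambda Z_{t-1}+\zeta_t$ with $Z_{-1}=0$. For every $z\in\mathbb R$,*

$$\operatorname{Bias}(\zeta)=(1-\lambda)\,\mathbb E\big[Z_{T-1}(e(s_T)-z)\big].$$

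*Proof.* Write $\delta_t=\delta_t^\star+\gamma e(s_{t+1})-e(s_t)$, where $\delta_t^\star$ is the TD error of $V_\mu$. Then $\mathbb E[\delta_t^\star\mid\mathcal F_t]=A_\mu(s_t,a_t)$ and $\mathbb E[\delta_t^\star\mid\mathcal G_t]=0$. Collecting the terms in $e$ gives

$$\mathbb E[\hat A_t\mid\mathcal F_t]=A_\mu(s_t,a_t)-e(s_t)+(1-\lambda)\sum_{j\ge1}\gamma^j\lambda^{j-1}\,\mathbb E[e(s_{t+j})\mid\mathcal F_t].\tag{13}$$

Since $\mathbb E[\zeta_te(s_t)]=0$, the substitution $u=t+j$ yields

$$\operatorname{Bias}(\zeta)=(1-\gamma)(1-\lambda)\sum_{u\ge1}\gamma^u\,\mathbb E\Big[e(s_u)\sum_{t<u}\lambda^{u-1-t}\zeta_t\Big].$$

The series converge absolutely because $e$ is bounded. The inner sum is $Z_{u-1}$, which has mean zero, so $z$ may be subtracted from $e$. ∎

**Lemma 2.** *(a) Let $X\in L^p$ and $Y=\mathbb E[X\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$. If $\|Y\|_p\le\beta\|X\|_p$, then $\|X\|_p\le C_p(\beta)\|X-Y\|_p$.*

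*(b) If $\beta>0$, the supremum (3) may be restricted to finitely valued $X$ with $\mathbb EX=1$ and $\beta\|X\|_p>1$.*

*Proof.* (a) The cases $X=0$ and $\beta=0$ are immediate, so exclude them. For $0<u<1$, the variable $X-uY$ has conditional mean $(1-u)Y$, and

$$\beta\|X-uY\|_p\ge\beta\|X\|_p-u\beta\|Y\|_p>(1-u)\|Y\|_p.\tag{14}$$

So $X-uY$ satisfies the hypothesis strictly. It still does after we add a small positive multiple of $\mathbf 1\{Y=0\}$. Neither change affects $X-Y$. By continuity, we may therefore assume that $Y\ne0$ almost surely.

Define a probability measure by $d\mathbb Q=|Y|^p\,d\mathbb P/\|Y\|_p^p$, and let $X'=X/Y$. Conditioning on $\mathcal G$ gives

$$\mathbb E_{\mathbb Q}X'=\frac{\mathbb E[|Y|^{p-1}\operatorname{sgn}(Y)X]}{\|Y\|_p^p}=1.$$

Also,

$$\|X'\|_{L^p(\mathbb Q)}=\frac{\|X\|_p}{\|Y\|_p}\ge\frac1\beta,\qquad\|X'-1\|_{L^p(\mathbb Q)}=\frac{\|X-Y\|_p}{\|Y\|_p}.$$

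Thus $X'$ under $\mathbb Q$ is feasible in (3), with ratio $\|X\|_p/\|X-Y\|_p$.

(b) By (14) with trivial $\mathcal G$, every feasible $X$ is an $L^p$ limit of points of the open set $\{|\mathbb EX|<\beta\|X\|_p\}$. Finitely valued variables with nonzero mean are dense in this set. The ratio in (3) is continuous on the feasible set and invariant under scaling, so we may normalize the mean to $1$. ∎

### A.2 Proof of Theorem 1

**Step 1: Bound the trace.** Let $\zeta$ be admissible with $\|\zeta_T\|_p<\infty$, and put $\beta=\lambda\gamma^{1/p}$. By (12) and Minkowski's inequality, $\|Z_T\|_p\le\|\zeta_T\|_p/(1-\beta)<\infty$.

Let $\mathcal G$ be generated by $T$ and the history up to $s_T$. Then $\mathbb E[Z_T\mid\mathcal G]=\lambda Z_{T-1}$, and (12) shows that this variable has norm $\beta\|Z_T\|_p$. Since $Z_T-\lambda Z_{T-1}=\zeta_T$, Lemma 2(a) gives

$$\|Z_T\|_p\le C_p(\beta)\|\zeta_T\|_p.$$

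**Step 2: Bound the performance difference.** Lemma 1, Hölder's inequality and (12) give

$$|\operatorname{Bias}(\zeta)|\le(1-\lambda)\gamma^{1/p}\|Z_T\|_p\,\epsilon_q\le\kappa_p\|\zeta_T\|_p\,\epsilon_q.\tag{15}$$

Together with (11), this proves (4) and (5).

**Step 3: Construct extremal MDPs.** For $\lambda=1$ we have $\kappa_p=0$, so there is nothing to prove. Let $0<\lambda<1$. Take $X$ as in Lemma 2(b), and put

$$m=\beta^p\|X\|_p^p>1,\qquad\Lambda=\frac{\|X\|_p}{\|X-1\|_p}.$$

Fix a depth $H$. Under $\mu$, the action $a_0$ is uniform on $\{\pm1\}$, and $a_1,\dots,a_H$ are independent copies of $X$. Set

$$Y_{-1}=0,\qquad Y_0=a_0,\qquad Y_t=\lambda a_tY_{t-1}\quad(1\le t\le H).$$

The state is $s_t=(t,Y_{t-1})$ for $0\le t\le H+1$, after which the process enters an absorbing state. This is a finite MDP. All rewards are zero, so $J(\pi)=J(\mu)=R=0$ and $e=\varphi$.

Define $\pi$ by $\xi_t=\eta(Y_t-\lambda Y_{t-1})$ for $t\le H$, and $\xi_t=0$ afterwards. Each $\xi_t$ is a function of $(s_t,a_t)$ with conditional mean zero, so $\pi$ is a policy for small $\eta>0$. The trace of $\xi$ is $Z_t=\eta Y_t$ for $t\le H$. Finally, let $\varphi(t,y)=|y|^{p-1}\operatorname{sgn}y$, and let $\varphi=0$ at the absorbing state.

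**Step 4: Evaluate the ratio.** For $t\le H$ we have $\gamma^t\,\mathbb E|Y_t|^p=m^t$. For $1\le t\le H$ we have $\gamma^t\,\mathbb E|\xi_t|^p=\eta^pm^t\Lambda^{-p}$. Put $S=\sum_{t=0}^Hm^t$ and $U=(1-\gamma)\gamma S$. Then

$$\operatorname{Bias}(\xi)=(1-\lambda)\eta U,\qquad0<\epsilon_q\le U^{1/q},\qquad\|\xi_T\|_p^p=(1-\gamma)\eta^p\big(1+(S-1)\Lambda^{-p}\big).$$

Therefore

$$\frac{\operatorname{Bias}(\xi)}{\|\xi_T\|_p\,\epsilon_q}\ge\gamma^{1/p}(1-\lambda)\Big(\frac{S}{1+(S-1)\Lambda^{-p}}\Big)^{1/p}.$$

As $H\to\infty$, the right side tends to $\gamma^{1/p}(1-\lambda)\Lambda$. The supremum of this limit over $X$ is $\kappa_p$. For $\lambda=0$, the construction with $H=0$ gives $\gamma^{1/p}=\kappa_p$ directly. Thus the constant in (4) is optimal.

For fixed $H$, the MDP, $\mu$ and $\varphi$ do not depend on $\eta$, and $\tilde\xi_t=\xi_t+O(\eta^2)$ uniformly. Letting $\eta\to0$ gives the same ratio for $\tilde\xi$. Thus the constant in (5) is optimal too. ∎

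## Appendix B: Proofs of Propositions 1–3

### B.1 Proof of Proposition 1

Since $C_p(0)=1$, assume $\beta>0$.

**The case $1\le p\le2$.** The function $g(y)=|y|^{p-1}\operatorname{sgn}y$ satisfies $|g(y+u)-g(y)|\le2^{2-p}|u|^{p-1}$. Integration gives

$$|y+u|^p\le|y|^p+p\,g(y)u+2^{2-p}|u|^p.$$

Take $y=\mathbb EX$ and $u=X-\mathbb EX$, and then take expectations. For feasible $X$, this yields $(1-\beta^p)\|X\|_p^p\le2^{2-p}\|X-\mathbb EX\|_p^p$, which is the upper bound.

For the lower bound, fix $v>\beta^{-p}-1$. Let $X=1\pm M$ with probability $v/(2M^p)$ each, and $X=1$ otherwise. Then $\mathbb EX=1$ and $\|X-1\|_p^p=v$, while $\|X\|_p^p\to1+v$ as $M\to\infty$. So $X$ is eventually feasible, and $C_p(\beta)^p\ge(1+v)/v$. Now let $v\downarrow\beta^{-p}-1$.

At $p=2$, the two bounds coincide. At $p=1$, the lower bound matches $C_1(\beta)\le1/(1-\beta)$. This gives $\kappa_1$ and $\kappa_2$.

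**The case $p>2$.** Rio (2009, Proposition 2.1) proves that $\|Y+U\|_p^2\le\|Y\|_p^2+(p-1)\|U\|_p^2$ for $Y,U\in L^p$ with $\mathbb E[U\mid Y]=0$. Taking $Y=\mathbb EX$ and $U=X-\mathbb EX$ gives the upper bound.

For the lower bound, let $X=\beta\pm\sqrt{1-\beta^2}$ with equal probabilities. Then $\|X\|_p\ge\|X\|_2=1$, so $X$ is feasible and its ratio is at least $(1-\beta^2)^{-1/2}$.

The last claim follows because the resulting bounds on $\kappa_p$ increase with $\gamma$, and $1-\lambda\le1-\lambda^u\le2(1-\lambda)$ for $u\in[1,2]$. ∎

### B.2 Proof of Proposition 2

By Lemma 1, the bias vanishes at $\lambda=1$. Subtract that case and put $w_j=1-\lambda^j$. We obtain

$$\operatorname{Bias}(\zeta)=-(1-\gamma)\sum_{t\ge0}\sum_{j\ge1}\gamma^{t+j}w_j\,\mathbb E[\zeta_t\bar\delta(s_{t+j})]=-\mathbb E\Big[\bar\delta(s_T)\sum_{j\ge1}w_j\zeta_{T-j}\Big].$$

The last sum has mean zero. By orthogonality of the $\zeta_t$ and (12), its second moment is $\|\zeta_T\|_2^2\sum_{j\ge1}\gamma^jw_j^2$. Moreover,

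$$\sum_{j\ge1}\gamma^jw_j^2=\frac1{1-\gamma}-\frac2{1-\gamma\lambda}+\frac1{1-\gamma\lambda^2}=\kappa_{\rm TD}^2,$$

which is at most $\gamma/(1-\gamma)$ because $0\le w_j\le1$. The Cauchy–Schwarz inequality and (11) prove the bounds.

For optimality, let $\lambda<1$. Let the only decision be $a_0\in\{\pm1\}$, uniform under $\mu$, with $\xi_0=\eta a_0$. The process then visits $(1,a_0),\dots,(H,a_0)$ and is absorbed. The reward is $aw_j$ at $(j,a)$ and zero elsewhere, and $\varphi=0$.

Here $\tilde\xi=\xi$. Also $R=0$, because $\bar A$ is supported on the initial state. With $S=\sum_{j=1}^H\gamma^jw_j^2$,

$$|\operatorname{Bias}(\xi)|=(1-\gamma)\eta S,\qquad\|\xi_T\|_2^2=(1-\gamma)\eta^2,\qquad\operatorname{Var}\bar\delta(s_T)=(1-\gamma)S.$$

The ratio is $\sqrt S$, which tends to $\kappa_{\rm TD}$ as $H\to\infty$. ∎

### B.3 Proof of Proposition 3

In this proof, functions of $(s,a)$ are evaluated at $(s_T,a_T)$. Let

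$$h(s,a)=A^\lambda(s,a)-A_\mu(s,a)-\sum_{a'}\mu(a'|s)A^\lambda(s,a').$$

If $g$ has zero $\mu$-mean in each state, then $\zeta_t=g(s_t,a_t)$ is admissible and $\operatorname{Bias}(\zeta)=\mathbb E[gh]$. Taking $g=h$ and $p=2$ in (15) gives $\|h\|_2\le\kappa_2\epsilon_2$.

Centering an arbitrary $g$ in each state leaves $\mathbb E[gh]$ unchanged and at most doubles $\|g\|_1$. So (15) with $p=1$ gives $\|h\|_\infty\le M:=2\kappa_1\epsilon_\infty$.

For $x>-1$ and $|y|<1$, apply $\log u\le u-1$ to $u=(1+x)(1-y)$. This gives

$$xy\le x-\log(1+x)-y-\log(1-y)\le x-\log(1+x)+\frac{y^2}{2(1-|y|)}.$$

Take $x=\xi_T$ and $y=\pm h/(M+z)$ with $z>0$. Since $\mathbb E[\xi_T-\log(1+\xi_T)]=\overline{\rm KL}$,

$$|\operatorname{Bias}(\xi)|\le(M+z)\,\overline{\rm KL}+\frac{\kappa_2^2\epsilon_2^2}{2z}.$$

Taking the infimum over $z$ and using (11) proves the bound. In Example 1, $2\,\overline{\rm KL}=\|\xi_T\|_2^2+O(\eta^3)$. Letting $\eta\to0$ shows that $\kappa_2$ is optimal. ∎

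## Appendix C: Proof of Theorem 2

**Step 1: Decompose the sampled surrogate.** The bound on $Q_\mu-\varphi$ implies $|e|\le B$. Since $A_\mu-e=Q_\mu-\varphi$, equation (13) gives $|A^\lambda|\le2B$. Put

$$I_t=\mathbf 1\{T\ge t\},\qquad A_t=A^\lambda(s_t,a_t),\qquad D_t=\delta_t+\lambda I_{t+1}A_{t+1}-A_t.$$

Summation by parts, using $Z_t-\lambda Z_{t-1}=\tilde\xi_t$, gives $G=G_1+G_2$, where

$$G_1=\sum_tI_tZ_tD_t,\qquad G_2=\sum_tI_t\tilde\xi_tA_t.$$

**Step 2: Prove the upper bound.** We have $A_t=\mathbb E[\delta_t+\gamma\lambda A_{t+1}\mid\mathcal F_t]$. Hence, given $\mathcal F_t$ and $I_t=1$, the variable $D_t$ has mean zero and standard deviation at most $\sigma+2B$.

The terms of $G_1$ are therefore martingale differences for the filtration $\sigma(\mathcal F_t,I_0,\dots,I_t)$. Also, orthogonality and (12) give $\|Z_T\|_2^2=\|\tilde\xi_T\|_2^2/(1-\gamma\lambda^2)$. Thus

$$\|G_1\|_2^2\le(\sigma+2B)^2\sum_t\gamma^t\,\mathbb EZ_t^2\le\frac{(\sigma+2B)^2\chi^2}{(1-\gamma)(1-\gamma\lambda^2)}.$$

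For $G_2$, put $x_t=\gamma^{t/2}\|\tilde\xi_tA_t\|_2$. Since $T$ is independent of the trajectory and $\mathbb E[I_tI_u]=\gamma^{\max(t,u)}$,

$$\|G_2\|_2^2\le\sum_{t,u}\gamma^{|t-u|/2}x_tx_u\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\sum_tx_t^2\le\frac{16B^2\chi^2}{(1-\gamma)^2}.$$

Using $1-\gamma\le1-\gamma\lambda^2$, the standard deviation of $(1-\gamma)\hat L_\lambda$ is at most

$$\chi\Big(\frac{\sigma}{\sqrt{n(1-\gamma\lambda^2)}}+\frac{6B}{\sqrt N}\Big).$$

By (5), its bias is at most $\chi\kappa_2\epsilon$. The triangle inequality in $\mathbb R^2$ now gives (7).

**Step 3: Evaluate $F_\star$.** On $[0,1]$, the left side of (8) decreases from $\epsilon^2$ to $0$, and the right side increases from $0$. So the root exists and is unique. From now on, write $\lambda=\lambda_\star$ and $\tau=\sigma/\sqrt n$. Substituting (8) into $F$ gives

$$F_\star=\frac{(1-\lambda)\epsilon^2}{\lambda}=\frac{\tau^2}{1-\gamma\lambda}.\tag{16}$$

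The second expression gives $\tau^2\le F_\star\le\tau^2/(1-\gamma)=\sigma^2/N$. Multiplying the two expressions gives $\lambda F_\star\le\tau\epsilon$. Hence $F_\star=\tau^2+\gamma\lambda F_\star\le\tau^2+\tau\epsilon$.

Conversely,

$$\tau^2\le F_\star\big((1-\gamma)+(1-\lambda)\big)\le(1-\gamma)F_\star+F_\star^2/\epsilon^2.$$

So either $\sigma^2/N\le2F_\star$ or $\tau\epsilon\le\sqrt2\,F_\star$. In the second case, $\tau^2+\tau\epsilon\le3F_\star$. This proves (10).

**Step 4: Reduce to two instances.** Suppose two instances share $\mu,\pi,\varphi$, have normalized performance differences $\pm\Delta$, and have data densities $f_\pm$. For any estimate $y$ of the normalized difference,

$$\frac12\int\big[(y-\Delta)^2f_++(y+\Delta)^2f_-\big]\ge\Delta^2\int\frac{2f_+f_-}{f_++f_-}\ge\Delta^2\Big(\int\sqrt{f_+f_-}\Big)^2.$$

The first inequality minimizes over $y$ pointwise, and the second is Cauchy–Schwarz. If both instances lie in $\mathcal P$, it follows that

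$$\mathcal R(\hat D)\ge\Delta\int\sqrt{f_+f_-}.\tag{17}$$

In the remaining steps, let $\chi_0^2=\frac34\chi^2$.

**Step 5: Prove the lower bound involving $F_\star$.** Use the dynamics and policies of Example 1, with $\eta^2(1-\gamma\lambda^2)=\chi_0^2$. The assumption on $\chi$ gives $\eta\le\frac12$. Take $\varphi=0$ and

$$r_{t+1}=\pm\tau a_t+\sigma g_t,$$

where the $g_t$ are independent standard Gaussians. The sign distinguishes the two instances.

We first check that both instances lie in $\mathcal P$. The conditional variance of $\delta_t$ is $\sigma^2$. With $x=\tau/(1-\gamma\lambda)$, the Bellman equations give

$$Q_\mu(s,a)=\pm xa,\qquad V_\mu(s)=\pm\lambda xs.$$

By (8), $\lambda x^2\le\epsilon^2$. Hence $\epsilon_2=\sqrt\gamma\,\lambda x\le\epsilon$, and

$$x=\lambda x+(1-\lambda)x\le\epsilon+\tau\le B.$$

Next, put $u=\eta^2(1-\lambda^2)$, so that $u\le\chi_0^2\le(1-\gamma)/4$. Since $\mathbb E[\xi_t^2\mid\mathcal G_t]=\eta^2(1-\lambda^2s_t^2)$, we have $\mathbb EW_t^2=(1+\eta^2)(1+u)^t$. Then (6) gives

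$$\|\tilde\xi_T\|_2^2=\frac{(1-\gamma)\chi_0^2}{1-\gamma-\gamma u}\le\chi^2.\tag{18}$$

We now compute the two factors in (17). Here $\bar A(s)=\pm x\eta(1-\lambda^2s^2)$ and $\mathbb E_{s\sim d_\pi}s^2=\gamma$. By (1) and (16),

$$\Delta=x\eta(1-\gamma\lambda^2)=\frac{\chi_0\tau\sqrt{1-\gamma\lambda^2}}{1-\gamma\lambda}\ge\chi_0\sqrt{F_\star}.$$

States, actions and episode lengths have the same law in both instances. Given these, the $M$ observed rewards are independent Gaussians whose means differ by $2\tau$ between the instances. Since $\mathbb EM=n$, Jensen's inequality gives

$$\int\sqrt{f_+f_-}=\mathbb E\exp\Big(-\frac{M\tau^2}{2\sigma^2}\Big)\ge\exp(-1/2).$$

As $\frac{\sqrt3}2\exp(-1/2)>\frac12$, inequality (17) yields $\mathcal R(\hat D)\ge\frac12\chi\sqrt{F_\star}$.

**Step 6: Prove the lower bound involving $B$.** Take two absorbing states $s=\pm1$, with $\rho_0(s)=(1\pm\theta s)/2$ and $\theta^2=1/(2N)$. The actions are $a=\pm1$, $\mu$ is uniform, and $\pi(a|s)=(1+\chi_0a)/2$. The reward is $Bas$, and $\varphi=0$.

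Then $V_\mu=0$, $|Q_\mu|=B$, and $\delta_t$ has zero conditional variance. The computation (18) holds with $\eta^2=u=\chi_0^2$. So both instances lie in $\mathcal P$.

Here $\Delta=\chi_0B\theta$ and $\int\sqrt{f_+f_-}=(1-\theta^2)^{N/2}\ge1/\sqrt2$. By (17),

$$\mathcal R(\hat D)\ge\frac{\chi_0B}{2\sqrt N}\ge\frac{2\chi B}{5\sqrt N}.$$

This proves (9). At $\lambda=\lambda_\star$, the right side of (7) is at most $2+15=17$ times the right side of (9). ∎
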